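# The optimal rate of convergence in the Marčenko–Pastur law for linear time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the accuracy of the Marčenko–Pastur approximation for sample covariance and symmetrized sample autocovariance matrices of a $p$-dimensional linear process, with $p$ proportional to the sample size $n$. The spectral density is assumed bounded away from zero, but the coefficient matrices need not commute or be Hermitian. Under the fourth moment and summability conditions of Liu, Aue and Paul, the error in the empirical spectral distribution function is shown to be $O(n^{-1+\varepsilon})$ in mean at every point. If the coefficients decay geometrically, or if all moments are bounded, the same rate holds in Kolmogorov distance with overwhelming probability, simultaneously for all lags $0\le\tau<n$. The exponent is optimal, four moments cannot be replaced by fewer, and no regularity of the approximating law is required.

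## 1. Introduction

When the dimension $p$ of a data set is comparable to the sample size $n$, sample eigenvalues are best described collectively, through their empirical spectral distribution (ESD). For covariance matrices of independent observations, the limit of the ESD was found by Marčenko and Pastur [18]. To use such a limit on data, one also needs to know how many eigenvalues it can misplace.

For time series, Pfaffel and Schlemm [19] and Yao [29] found the limit when the coordinates are independent copies of a linear process. Jin et al. [14] treated symmetrized autocovariance matrices of white noise. Liu, Aue and Paul [16] proved almost sure convergence, at each fixed lag, for linear processes with simultaneously diagonalizable Hermitian coefficients. Bhattacharjee and Bose [4] replaced diagonalizability by joint convergence of the coefficients and covered symmetric polynomials in the autocovariances. These theorems give no rate, although the simulations in [16] show good agreement already at $p=20$.

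Less is known quantitatively. Wang et al. [26] obtained a preliminary rate for white noise in their study of extreme eigenvalues. The closest result with general temporal dependence is that of Deitmar [5]. It covers the lag-zero matrix of a finite-order moving average with noncommuting coefficients. Under six moments and nondegeneracy conditions, it bounds the error in the Stieltjes transform by $n^{-1/2+\varepsilon}$ at a fixed distance from the real axis.

Estimates at the optimal scale are available for independent observations [10, 15, 17, 20], independent entries with a variance profile [2], separable covariances [27, 28] and correlated Hermitian matrices [6, 7]. Outside the white case, they involve regularity conditions on the limiting law or its defining equation, or are restricted to part of the spectrum. The matrices considered here have dependent columns, a nonseparable covariance and, at positive lags, an indefinite weight in the time direction.

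The contributions of this paper are: (i) the rate $n^{-1+\varepsilon}$ on the whole real line, without commutativity; (ii) uniformity over all lags, including those proportional to $n$; (iii) a deterministic bound $C(1+\tau)/p$ that transfers the rate to the equations of [16]; (iv) the same rate after arbitrary rescaling of the coordinates, scalar filtering and tapering. The rates require a lower bound on the spectral density, which [16] does not assume. Without that bound, convergence is still shown to hold uniformly in the lag.

Section 2 states the main results, Section 3 gives examples and Section 4 an extension. Section 5 outlines the proof, credits the methods on which it draws and collects tools. The details are in Sections 6–10.

## 2. Main results

Consider the linear process
$$X_t=\sum_{\ell\ge0}A_\ell Z_{t-\ell},\qquad t\in\mathbb Z,$$
where the $A_\ell$ are nonrandom $p\times d$ matrices. The coordinates $Z_{jt}$ of the innovations are independent, with mean zero and variance one. In the *real case*, coefficients and innovations are real. In the *complex case*, the real and imaginary parts of $Z_{jt}$ are independent with variance $1/2$. Everything may depend on $n$. Put
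$$\Gamma_h=\mathbb E[X_{t+h}X_t^*],\qquad \mathcal H(\nu)=\sum_{h\in\mathbb Z}e^{ih\nu}\Gamma_h .$$
Let $X=[X_1:\cdots:X_n]$, and let $J_h$ be the $n\times n$ matrix with $(s,t)$ entry $\mathbf 1\{t-s=h\}$. The symmetrized lag-$\tau$ sample autocovariance matrix is
$$\mathbf C_\tau=\frac1{2n}\sum_{t=1}^{n-\tau}(X_tX_{t+\tau}^*+X_{t+\tau}X_t^*)=\frac1nXD_\tau X^*,\qquad D_\tau=\frac{J_\tau+J_{-\tau}}2 .$$
Its ESD is denoted by $\hat F_\tau$. Fix a constant $K_0\ge1$.

**Assumption 2.1.** $p,d\le K_0n$, $\ \mathbb E|Z_{jt}|^4\le K_0$ and $\sum_\ell(1+\ell)\|A_\ell\|\le K_0$.

**Assumption 2.2.** $\mathcal H(\nu)\ge K_0^{-1}I$ for all $\nu$.

**Assumption 2.3.** Either (a) $\|A_\ell\|\le K_0e^{-\ell/K_0}$ for all $\ell$, or (b) there are constants $K_r$ with $\mathbb E|Z_{jt}|^r\le K_r$ for all $r\ge1$.

Two deterministic laws will be used. The first, $F_{n,\tau}$, has Stieltjes transform $p^{-1}\operatorname{tr}M(z)$, where, with $D=D_\tau$,
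$$M=\Big[\frac1n\sum_h\Gamma_h\operatorname{tr}\big(J_hD(I+KD)^{-1}\big)-z\Big]^{-1},\qquad K=\frac1n\sum_h\operatorname{tr}(\Gamma_hM)J_h. \tag{2.1}$$
The second, $F^\circ_{n,\tau}$, is defined in the same way from
$$M=\Big[\frac1{2\pi}\int_0^{2\pi}\frac{\cos(\tau\nu)\mathcal H(\nu)}{1+\cos(\tau\nu)\,n^{-1}\operatorname{tr}(\mathcal H(\nu)M)}\,d\nu-z\Big]^{-1}. \tag{2.2}$$
For large $\operatorname{Im}z$, each right-hand side is a contraction of the ball $\|M\|\le2/\operatorname{Im}z$, so each equation determines at most one law. The laws are constructed in Sections 5.2 and 10.

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold, in the real or the complex case, and let $\varepsilon,a>0$. The following hold for all $n$ beyond a threshold depending only on $\varepsilon$, $a$ and the constants in the assumptions.*

*(a) For every $0\le\tau<n$ and $x\in\mathbb R$,*
$$\mathbb E\big|\hat F_\tau(x)-F_{n,\tau}(x)\big|\le n^\varepsilon/p .$$

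*(b) If Assumption 2.3 also holds, then*
$$\mathbb P\Big(\max_{0\le\tau<n}\ \sup_{x\in\mathbb R}\big|\hat F_\tau(x)-F_{n,\tau}(x)\big|>n^\varepsilon/p\Big)\le n^{-a}.$$

**Theorem 2.2.** *Under Assumptions 2.1 and 2.2, there is $C=C(K_0)$ such that*
$$\sup_x\big|F_{n,\tau}(x)-F^\circ_{n,\tau}(x)\big|\le C(1+\tau)/p,\qquad 0\le\tau<n .$$

Let $d_L$ denote the Lévy distance.

**Theorem 2.3.** *Suppose only that Assumption 2.1 holds and $p\ge n/K_0$. Then $\max_{\tau<n}d_L(\hat F_\tau,F_{n,\tau})\to0$ almost surely. If $\tau=o(n)$, then also $d_L(\hat F_\tau,F^\circ_{n,\tau})\to0$ almost surely.*

**Remark 2.1.** For simultaneously diagonalizable Hermitian coefficients, set $K_\tau(z,\nu)=p^{-1}\operatorname{tr}(\mathcal H(\nu)M)$. Then (2.2) becomes the system (2.4)–(2.5) of [16], with $p/n$ and the empirical coefficient distribution $F_p^{\mathbf A}$ in place of their limits. This substitution is unavoidable in a rate statement, since these two quantities may converge arbitrarily slowly. When they converge, so do the fixed points of the contractions. Theorem 2.3, applied conditionally on the coefficients, therefore recovers Theorems 2.1 and 2.2 of [16].

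**Remark 2.2.** An ESD has Kolmogorov distance at least $1/(2p)$ from every continuous law. The rate is thus optimal up to the factor $n^\varepsilon$.

**Remark 2.3.** No moment of order below four suffices. Take i.i.d. white noise with $p=n$ and $\mathbb P(|Z_{11}|>t)\asymp t^{-\alpha}$, where $2<\alpha<4$. Let $m=\lfloor n^\gamma\rfloor$ with $0<\gamma<1-\alpha/4$. With probability tending to one, each of $m$ disjoint diagonal blocks of $X$ of side $\lfloor n/m\rfloor$ contains an entry of modulus above $4\sqrt n$. Select one such entry per block. The other entries of the resulting $m\times m$ submatrix are independent of the selection, and their expected sum of squares is at most $m^2=o(n)$. So, with probability tending to one, $\mathbf C_0$ has $m$ eigenvalues above $9$, whereas $F_{n,0}$ is supported on $[0,4]$.

## 3. Examples and applications

### 3.1. ARMA(1,1) processes

Let $X_t-\Phi_1X_{t-1}=Z_t+\Theta_1Z_{t-1}$, where $\Phi_1,\Theta_1$ are any $p\times p$ matrices of norm at most $r<1$. Then $A_\ell=\Phi_1^{\ell-1}(\Phi_1+\Theta_1)$ for $\ell\ge1$, and $\mathcal H(\nu)\ge(1-r)^2(1+r)^{-2}I$. Theorem 2.1(b) applies with four moments.

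In the MA(1) simulation of [16], $p/n$ and the coefficient distribution equal their limits, so $F^\circ_{n,\tau}$ is the limiting law itself. For that model, the Kolmogorov distance to the limit is almost surely $O(n^{-1+\varepsilon})$ at each fixed lag.

### 3.2. Eigenvalue locations and factor models

Let $\sigma_{1,\tau}\le\dots\le\sigma_{p,\tau}$ be the eigenvalues of $\mathbf C_\tau$. Outside the exceptional event in Theorem 2.1(b), for all lags and $n^\varepsilon<j<p-n^\varepsilon$,
$$F_{n,\tau}^{-1}\big((j-n^\varepsilon)/p\big)\le\sigma_{j,\tau}\le F_{n,\tau}^{-1}\big((j+n^\varepsilon)/p\big).$$
Adding a fixed number of dynamic factors, each with a fixed number of lags, changes $\mathbf C_\tau$ by a matrix of bounded rank. These bounds therefore persist in such factor models, whatever the factor strengths.

## 4. An extension of the main results

Let $B$ be a nonrandom $p\times p$ matrix and $D$ a nonrandom Hermitian $n\times n$ matrix. Let $\hat F$ be the ESD of $n^{-1}BXDX^*B^*$. Let $F$ be the law given by (2.1) with $B\Gamma_hB^*$ in place of $\Gamma_h$.

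**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, for every $\varepsilon>0$ and large $n$,*
$$\sup_x\mathbb E|\hat F(x)-F(x)|\le n^\varepsilon/p .$$
*If Assumption 2.3 also holds, then for every $a>0$ and large $n$,*
$$\mathbb P\big(\sup_x|\hat F(x)-F(x)|>n^\varepsilon/p\big)\le n^{-a}.$$
*The threshold for $n$ does not depend on $B$ or $D$.*

Theorem 2.1 follows by taking $B=I$, $D=D_\tau$ and a union bound.

No bounds on $B$, $D$ or their inverses are imposed. The choice $D=\sum_hT_n(h)e^{ih\nu}J_h$ gives spectral density estimators with any real even taper $T_n$, including the Bartlett and Parzen tapers excluded in Section 4 of [16]. A scalar filter started at time one replaces $X$ by $XR$, and hence $D$ by $RDR^*$. This covers integration and fractional integration of the process.

## 5. The structure of the proof

### 5.1. Outline

The number $p\hat F(x)$ is read off from the inertia of a Hermitian matrix that is linear in $X$. The two diagonal blocks of this matrix receive separate spectral parameters, chosen so that each block sees about $n^\varepsilon$ eigenvalues. This choice takes the place of regularity assumptions on $F$.

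The innovations are then replaced by variables with the same first three moments and a Gaussian component, as in [8, 24]. By Assumption 2.2, the new process contains an independent white noise. Removing that noise along the random characteristics of von Soosten and Warzel [22] moves the spectral parameters to a region where elementary estimates are sharp enough. Characteristics were used for rigidity with general initial data by Huang and Landon [13], and were combined with comparison arguments in [6]. Expectations in the new region are computed by the interpolation of Bandeira, Boedihardjo and van Handel [3].

Finally, the original innovations are restored by a weighted version of the self-consistent comparison of Knowles and Yin [15]. As in work on Wigner matrices with few moments [1, 11], large entries are treated separately. Here each entry has its own truncation level.

Constants $C$ depend only on $\varepsilon$ and the constants in the assumptions. An event holds *with overwhelming probability* (w.o.p.) if, for every $a$, its probability is at least $1-n^{-a}$ for large $n$. The notation $\chi\preceq c$ means that $(\mathbb E|\chi|^q)^{1/q}\le C_qc$ for every $q$ and large $n$. Both notions are uniform in all other parameters.

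### 5.2. The free model

Let $(\mathcal A,\varphi)$ be a tracial von Neumann algebra containing free standard circular elements $\mathsf z_{jt}$. Matrices over $\mathcal A$ carry the trace $\operatorname{tr}=\operatorname{Tr}\otimes\varphi$, the associated norms $\|\cdot\|_1$ and $\|\cdot\|_2$, and a rank, defined as the trace of the range projection. For self-adjoint $L$, put
$$\operatorname{neg}L=\operatorname{tr}\mathbf 1_{(-\infty,0]}(L).$$
The min–max principle holds in this setting [9]. So do its usual consequences: $\operatorname{neg}$ is monotone, is invariant under invertible congruences, and changes by at most the rank of a perturbation. Moreover, the $L^1$ distance between two spectral counting functions is at most the $\|\cdot\|_1$ distance between the operators.

For a $p\times n$ matrix $X$, write
$$W(X)=\frac1{\sqrt n}\begin{pmatrix}0&X\\X^*&0\end{pmatrix}.$$
Let $E_1,E_2$ be the projections onto the two blocks. A pair $\zeta=(\zeta_1,\zeta_2)$ is identified with $\zeta_1E_1+\zeta_2E_2$. Two standard facts are used.

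**(F1)** Independent $N\times N$ matrices with i.i.d. complex Gaussian entries of variance $1/N$ converge in expected $*$-moments to a free circular family [25]. A $d\times n$ matrix of free standard circular elements has norm $\sqrt d+\sqrt n$.

**(F2)** Let $\mathcal B$ be the algebra of matrices over a subalgebra free from the circular family, and let $\mathcal E$ be the conditional expectation onto $\mathcal B$. Let $W$ be self-adjoint and linear in the circular elements and their adjoints, with left and right coefficients in $\mathcal B$. Then the map $R\mapsto\mathcal E[WRW]$ on $\mathcal B$ determines the joint distribution of $W$ and $\mathcal B$. For $S=S^*\in\mathcal B$ and $\operatorname{Im}\zeta>0$, the element $\mathcal M=\mathcal E[(S+W-\zeta)^{-1}]$ satisfies [23]
$$(S-\zeta-\mathcal E[W\mathcal MW])\mathcal M=I .$$

Let $\mathsf x$ be obtained from $X$ by substituting $\mathsf z_{jt}$ for $Z_{jt}$. Define $F$ as the spectral distribution of $n^{-1}B\mathsf xD\mathsf x^*B^*$. Direct calculation gives $\mathcal E[\mathsf xR\mathsf x]=0$ and
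$$\mathcal E[\mathsf xR\mathsf x^*]=\sum_h\Gamma_h\operatorname{tr}(J_hR),\qquad \mathcal E[\mathsf x^*R\mathsf x]=\sum_h\operatorname{tr}(\Gamma_hR)J_h. \tag{5.1}$$
For invertible $D$, apply (F2) to $W(B\mathsf x)$ with $S=\operatorname{diag}(0,-D^{-1})$ and $\zeta\to(z,0)$. The symmetry $\mathsf x\mapsto-\mathsf x$ makes $\mathcal M$ block diagonal. Eliminating its lower block gives (2.1), with $B\Gamma_hB^*$ in place of $\Gamma_h$. Singular $D$ follows by continuity. So this definition of $F$ agrees with Section 4.

### 5.3. Counting eigenvalues

Let $L$ be a self-adjoint matrix of order $p+n$ over $\mathbb C$ or $\mathcal A$. Let $\zeta\in(\mathbb C^+)^2$ and $\eta=\operatorname{Im}\zeta$. For $b=1,2$, define
$$G=(L-\zeta)^{-1},\qquad g_b=\tfrac1n\operatorname{tr}E_bG,\qquad k_b=n\eta_b\operatorname{Im}g_b,\qquad k=k_1+k_2,$$
$$\Phi=\operatorname{tr}\log(L-\zeta),\qquad \Lambda=\Phi+n\,\zeta\cdot g .$$
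Here $\zeta\cdot g=\zeta_1g_1+\zeta_2g_2$, and arguments are taken in $(-\pi,0)$. Note that $\partial\Phi/\partial\zeta_b=-ng_b$. Write $\bar b=3-b$ and $\check g=(g_2,g_1)$.

With $\tilde L=\eta^{-1/2}(L-\operatorname{Re}\zeta)\eta^{-1/2}$,
$$\tilde G:=\eta^{1/2}G\eta^{1/2}=(\tilde L-i)^{-1},\qquad G^*\eta G=G\eta G^*=\operatorname{Im}G,\qquad k_b=\operatorname{tr}E_b(1+\tilde L^2)^{-1}. \tag{5.2}$$
In particular, $k_b(is\eta)$ is nondecreasing in $s>0$.

*Rescaling.* Let $\Sigma=\operatorname{diag}(sI_p,s^{-1}I_n)$ with $s>0$. The substitution $(L,\zeta)\mapsto(\Sigma L\Sigma,\Sigma\zeta\Sigma)$ sends $G$ to $\Sigma^{-1}G\Sigma^{-1}$. It preserves $W(X)$, $\operatorname{neg}L$ and $k_b$, and adds a real constant to $\Phi$.

**Lemma 5.1.** *If $|\operatorname{Re}\zeta_b|\le\eta_b$ for $b=1,2$, then*
$$|\operatorname{neg}L+\pi^{-1}\operatorname{Im}\Lambda|\le4k .$$
*If $\zeta=i\eta$, $\Delta=\Delta^*$ and $\|\eta^{-1/2}\Delta\eta^{-1/2}\|\le1$, then $|\operatorname{neg}(L+\Delta)-\operatorname{neg}L|\le2k$.*

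*Proof.* A perturbation of norm at most one changes $\operatorname{neg}\tilde L$ by at most $\operatorname{tr}\mathbf 1_{[-1,1]}(\tilde L)\le2k$. This gives the second claim, and also $|\operatorname{neg}L-\operatorname{neg}\tilde L|\le2k$.

Next, with $R=\eta^{-1}\operatorname{Re}\zeta$,
$$\Lambda=\operatorname{tr}\log\eta+\operatorname{tr}\big[\log(\tilde L-i)+i\tilde G\big]+\operatorname{tr}R\tilde G,\qquad |\operatorname{Im}\operatorname{tr}R\tilde G|\le k .$$
For real $\lambda$ and $u=\operatorname{arccot}|\lambda|$,
$$\Big|\pi\mathbf 1\{\lambda\le0\}+\arg(\lambda-i)+\frac\lambda{1+\lambda^2}\Big|=u-\sin u\cos u\le\pi\sin^2u=\frac\pi{1+\lambda^2}.$$
Integrating over the spectrum of $\tilde L$ completes the proof. ∎

**Lemma 5.2.** *Suppose $L$ has trivial kernel and invertible diagonal blocks, and $0<3\kappa\le\min(p,n)$. Then there are $\eta_1,\eta_2>0$ with $k_1(i\eta)=k_2(i\eta)=\kappa$.*

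*Proof.* Put $\phi(s_1,s_2)=\operatorname{Re}\Phi(ie^{s_1},ie^{s_2})$, so that $\partial_b\phi=k_b\ge0$. In this proof, $C$ may depend on $L$ and $\kappa$.

Letting $s_2\to-\infty$ and taking a Schur complement gives $\phi\ge ps_1-C$. Likewise $\phi\ge ns_2-C$. Since the kernel is trivial, $k(ie^s,ie^s)\to0$ as $s\to-\infty$. Hence $\phi(s,s)\ge\kappa s/2-C$ for $s\le0$.

Use the first two bounds if $\max_bs_b\ge0$. Otherwise use the third at $s=\min_bs_b$, together with monotonicity. In both cases,
$$\phi(s_1,s_2)-\kappa(s_1+s_2)\ge\tfrac\kappa2\max_b|s_b|-C .$$
The left side therefore attains its minimum, and there $k_1=k_2=\kappa$. ∎

For a perturbation $U\Theta U^*$ of $L$, put $Q=U^*GU$. If $\|Q\Theta\|\le1/2$, the perturbed quantities $G'$ and $\Phi'$ satisfy
$$G'=G-GU\Theta(I+Q\Theta)^{-1}U^*G,\qquad \Phi'-\Phi=\operatorname{tr}\log(I+Q\Theta). \tag{5.3}$$
By (5.2), if also $\|\Theta\|\le s$, then
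$$|\Phi'-\Phi|\le|\operatorname{tr}Q\Theta|+s^2\|Q\|_2^2,\qquad \sum_bn\eta_b|g_b'-g_b|\le2s\operatorname{tr}\operatorname{Im}Q. \tag{5.4}$$

**Lemma 5.3.** *Let $\Theta$ be a self-adjoint contraction. Suppose $\|Q\|_2$, $|\operatorname{tr}Q\Theta|$ and $\operatorname{tr}\operatorname{Im}Q$ are at most $R$. Then $U\Theta U^*=\Delta_1+\Delta_2$ with self-adjoint summands, where $\operatorname{rank}\Delta_2\le8R^2$ and the quantities belonging to $L+\Delta_1$ satisfy*
$$|\Phi'-\Phi|+\sum_bn\eta_b|g'_b-g_b|\le C(R+R^2).$$

*Proof.* Let $\Pi=\mathbf 1_{[0,1/2]}(|Q|)$, $\Theta'=\Pi\Theta\Pi$ and $\Delta_1=U\Theta'U^*$. Since $\operatorname{tr}(I-\Pi)\le4R^2$, the difference $\Theta-\Theta'$ has rank at most $8R^2$. Also $\|Q\Theta'\|\le1/2$ and
$$|\operatorname{tr}Q\Theta'|\le R+\|Q\|_2\|\Theta-\Theta'\|_2\le R+CR^2 .$$
Now apply (5.4). ∎

### 5.4. Separating a white noise component

Set $T=1/(4K_0)$. The next lemma uses the squaring argument from norm-controlled inversion [12].

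**Lemma 5.4.** *One has $(\mathcal H(\nu)/2-TI)^{1/2}=\sum_{\ell\in\mathbb Z}A'_\ell e^{i\ell\nu}$ with $\sum_\ell(1+|\ell|)\|A'_\ell\|\le C$. In the real case the $A'_\ell$ are real.*

*Proof.* Let $N(f)=\sum_\ell(1+|\ell|)\|f_\ell\|$, a submultiplicative norm on matrix Fourier series. Suppose $\sup_\nu\|f(\nu)\|\le1$. Splitting the sum at $1+|\ell|=N(f)^{1/2}$ gives $\sum\|f_\ell\|\le3N(f)^{1/2}$, and hence
$$N(f^2)\le2N(f)\sum_\ell\|f_\ell\|\le6N(f)^{3/2}.$$
If $N(f)\le C$, iteration and the binary expansion of $m$ give $N(f^m)\le\exp(Cm^{\log_2(3/2)})$.

Write $\mathcal H/2-TI=K_0^2(I-rf)$ with $r=1-T/K_0^2<1$. By Assumptions 2.1 and 2.2, $f$ has the properties just used. The binomial series of $(I-rf)^{1/2}$ thus converges in the norm $N$, with a uniform bound. In the real case all its terms have real coefficients. ∎

Fix a bounded Lipschitz function $f$ such that, for standard normal $\mathcal N$, the variable $f(\mathcal N)$ has mean zero, variance one and a sufficiently large third moment, depending on $K_0$. With $\mathcal N'$ an independent standard normal and $c\in[-1,1]$, the variable $cf(\mathcal N)+\sqrt{1-c^2}\,\mathcal N'$ can then be given any third moment in the required bounded range.

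Hence there are standardized innovations $Z'_{jt}$, each a $C$-Lipschitz function of its own Gaussian vector, such that
$$Z^{\rm ref}_{jt}=(Z'_{jt}+Z''_{jt})/\sqrt2$$
has the same first three moments as $Z_{jt}$. Here $Z''$ is an independent standard Gaussian array. In the complex case, real and imaginary parts are matched separately.

Comparing the spectral densities of the Gaussian parts shows that the resulting data matrix $X^{\rm ref}$ has the law of $Y+\sqrt T\,\Xi$, where
$$Y_t=2^{-1/2}\sum_\ell A_\ell Z'_{t-\ell}+\sum_\ell A'_\ell\,\Xi'_{t-\ell}$$
and $\Xi,\Xi'$ are independent standard Gaussian arrays. Thus $Y$ comes from a two-sided linear process with $p\times(d+p)$ coefficients $A_\ell^Y$ satisfying $\sum(1+|\ell|)\|A^Y_\ell\|\le C$. By (F2) and (5.1), one may similarly take $\mathsf x=\mathsf y+\sqrt T\,\mathsf z^0$, where $\mathsf y$ is the free version of $Y$ and $\mathsf z^0$ is a new $p\times n$ circular array.

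Let $L_0$ be self-adjoint with entries free from $\mathsf z^0$, and put $L_t=L_0+\sqrt t\,W(\mathsf z^0)$. Then (F2) gives $\partial_t\Phi=-ng_1g_2$. Differentiating in $\zeta$ shows that $g$ is constant along solutions of $\dot\zeta=-\check g$. Consequently,
$$\zeta=\omega-T\check g,\qquad g=g_{L_T}(\zeta)=g_{L_0}(\omega),\qquad \Phi_{L_T}(\zeta)=\Phi_{L_0}(\omega)+Tng_1g_2. \tag{5.5}$$
One may start here from any $\zeta\in(\mathbb C^+)^2$, or from any $\omega\in(\mathbb C^+)^2$ for which the resulting $\zeta$ lies in $(\mathbb C^+)^2$.

Now let $S$ be a nonrandom Hermitian matrix, $L^f=S+W(\mathsf x)$ and $L_0^f=S+W(\mathsf y)$. Suppose $\zeta=i\eta$ satisfies $k_b^f(\zeta)\ge\kappa$ for $b=1,2$. Put
$$m=g^f(\zeta),\qquad\rho=\operatorname{Im}m,\qquad\omega=\zeta+T\check m,\qquad v_b=\operatorname{Im}\omega_b=\eta_b+T\rho_{\bar b}.$$
By (5.2) at $\omega$, $v_b\rho_b\le K_0$, so $\rho_1\rho_2\le C$. After a rescaling, $v_1=v_2=v$. In these *balanced coordinates*,
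$$\eta_b\le v,\qquad n\eta_bv\ge T\kappa,\qquad \|G_0^f(\omega)\|_2^2=\frac{n(\rho_1+\rho_2)}v\le\frac{2n}T. \tag{5.6}$$
These bounds hold for every $S$.

### 5.5. Dependence on a single innovation

Let $u_{\ell j}=(A_\ell e_j,0)\in\mathbb C^{p+n}$. Let $f_t=(0,e_t)$ for $1\le t\le n$, and $f_t=0$ otherwise. For $\alpha=(j,s,\varsigma)$, let $\xi_\alpha$ be the real part of $Z_{js}$ if $\varsigma=1$ and its imaginary part if $\varsigma=i$. Then
$$W(X)=\sum_\alpha\xi_\alpha V_\alpha,\qquad V_\alpha=\frac1{\sqrt n}\sum_\ell\big(\varsigma\,u_{\ell j}f_{s+\ell}^*+\bar\varsigma\,f_{s+\ell}u_{\ell j}^*\big).$$
For $P>0$, write $\|w\|_P^2=w^*Pw$ and
$$\beta_\alpha(P)=\frac2{\sqrt n}\sum_\ell\|u_{\ell j}\|_P\|f_{s+\ell}\|_P\ \ge\ \|P^{1/2}V_\alpha P^{1/2}\|_1 .$$
For every matrix $R$,
$$\sum_j\|u_{\ell j}\|_P^4\le\|A_\ell\|^4\|P\|_2^2,\qquad \sum_t\|f_t\|_P^4\le\|P\|_2^2,\qquad \sum_{j,t}|u_{\ell j}^*Rf_t|^2\le\|A_\ell\|^2\|R\|_2^2. \tag{5.7}$$
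Minkowski's inequality in $\ell$ gives
$$\sum_\alpha\beta_\alpha(P)^4\le Cn^{-2}\|P\|_2^4,\qquad \sum_\alpha|\operatorname{tr}V_\alpha R|^2\le Cn^{-1}\|R\|_2^2. \tag{5.8}$$
The same notation and bounds apply to $Y$.

## 6. Proof for innovations with a Gaussian component

In Sections 6–9, $\kappa=n^\varepsilon$ with $0<\varepsilon<1$. This section works in the balanced coordinates (5.6).

### 6.1. Estimates without the white noise

**Proposition 6.1.** *Let $L_0=S+W(Y)$, $G=(L_0-\omega)^{-1}$ and $M=\mathbb EG$. Then $\|M\|_2^2\le Cn$ and, for every nonrandom vector $w$,*
$$\Phi_{L_0}(\omega)-\Phi_{L_0^f}(\omega)\preceq1,\qquad g_b(\omega)-m_b\preceq\frac1{nv},\qquad w^*(G-M)w\preceq\kappa^{-1/2}\operatorname{Im}w^*Mw .$$

*Proof.* In this proof $A_\ell$, $\Gamma_h$ and $\xi_\alpha$ refer to $Y$. All bounds are uniform, so the filter may be cut off at an arbitrarily large lag. Put
$$\mathfrak h=n^{-1}\|G(\omega)\|_2^2,\qquad \mathcal P=\{\omega':|\omega'_b-\omega_b|\le v/2,\ b=1,2\}.$$
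For $\omega'\in\mathcal P$, the resolvent identity gives $\|G(\omega')\|\le2/v$ and $\|G(\omega')\|_2^2\le4n\mathfrak h$.

*Step 1: concentration.* A function $\chi$ of a standard Gaussian vector satisfies $\|\chi-\mathbb E\chi\|_{L^q}\le C_q\|\,|\nabla\chi|\,\|_{L^q}$ [21]. By composition, this also holds for functions of the $\xi_\alpha$.

For $\chi=\operatorname{tr}OG(\omega)$ with $O\ge0$, (5.8) and (5.2) give
$$|\nabla\chi|\le Cn^{-1/2}\|GOG\|_2\le C(nv^2)^{-1/2}\operatorname{Im}\chi\le C\kappa^{-1/2}\operatorname{Im}\chi .$$
Absorbing the fluctuation of $\operatorname{Im}\chi$ into the left side yields $\chi-\mathbb E\chi\preceq\kappa^{-1/2}\mathbb E\operatorname{Im}\chi$. This proves the last claim. With $O=I$, it gives $\mathfrak h\preceq\mathbb E\mathfrak h$. Since $|\nabla\Phi(\omega')|^2\le C\mathfrak h$, also
$$\Phi(\omega')-\mathbb E\Phi(\omega')\preceq(\mathbb E\mathfrak h)^{1/2}. \tag{6.1}$$

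The next two steps join the model to the free one by a path of bounded length along which
$$\Big|\frac d{d\theta}\mathbb E\Phi(\omega')\Big|\le C\big(1+(\mathbb E\mathfrak h)^2\big),\qquad\omega'\in\mathcal P. \tag{6.2}$$

*Step 2: passage to complex Gaussian innovations.* Use the variables $\xi_\alpha\cos\theta+\xi'_\alpha\sin\theta$, $0\le\theta\le\pi/2$, with independent $\xi'_\alpha\sim N(0,1/2)$. Step 1 applies at each $\theta$.

If $\xi$ is centered with bounded moments and $|\phi'''(t)|\le c(1+|t|)^8$, Taylor's formula gives
$$\mathbb E\,\xi\phi(\xi)=\mathbb E\xi^2\,\mathbb E\phi'(\xi)+\tfrac12\mathbb E\xi^3\,\mathbb E\phi''(\xi)+O(c).$$
Apply this in $\xi_\alpha$ and in $\xi'_\alpha$ to
$$\frac d{d\theta}\mathbb E\Phi=\sum_\alpha\mathbb E\big[(\xi'_\alpha\cos\theta-\xi_\alpha\sin\theta)\,\partial_\alpha\Phi\big].$$
Here $\partial_\alpha^r\Phi$ is a constant multiple of $\operatorname{tr}(G(\omega')V_\alpha)^r$. Let $P=|G(\omega)|$. Since $G(\omega)$ is normal, $\|P^{-1/2}G(\omega')P^{-1/2}\|\le2$. Call an entry $u^*Gf$ or $f^*Gu$ *mixed*, where $u$ and $f$ are among the vectors of Section 5.5.

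The second-order terms cancel in the complex case. In the real case, they combine into multiples of $\partial^2_{(j,s,1)}\Phi-\partial^2_{(j,s,i)}\Phi$, which contains only products of two mixed entries. By (5.7), their sum is $O(\mathfrak h)$.

Each product in $\partial_\alpha^3\Phi$ involves three $u$ vectors and three $f$ vectors, so it contains a mixed entry. Bound the other two entries by the $P$-norms of their vectors. Cauchy–Schwarz in $(j,s)$ and (5.7) then give
$$\sum_\alpha|\partial_\alpha^3\Phi|\le Cn^{-3/2}\|P\|_2^3=C\mathfrak h^{3/2}.$$

For the remainder, fix all other variables. Let $G$ and $P(t_0)$ correspond to the parameter $\omega$ and the value $t_0$ of the $\alpha$th variable. Let $G'$ correspond to $\omega'$ and the value $t$. Then
$$G'=G-G\Delta G+G\Delta G'\Delta G,\qquad\|\Delta\|\le v(1+|t-t_0|).$$
Hence $\|P(t_0)^{-1/2}G'P(t_0)^{-1/2}\|\le C(1+|t-t_0|)^2$, and
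$$|\partial_\alpha^4\Phi(t)|\le C(1+|t|)^8\inf_{|t_0|\le2}\beta_\alpha(P(t_0))^4 .$$
The $\alpha$th variable lies in $[-2,2]$ with probability at least $3/4$. The remainders therefore sum to at most $C\,\mathbb E\sum_\alpha\beta_\alpha(P)^4\le C\,\mathbb E\mathfrak h^2$. Together with Step 1, this proves (6.2).

*Step 3: passage to the free model.* Replace each complex Gaussian innovation by an $N\times N$ matrix with independent complex Gaussian entries, the $(r,r')$ entry having variance $\theta\delta_{rr'}+(1-\theta)/N$. Tensor all nonrandom matrices with $I_N$, and divide $\Phi$ and $\mathfrak h$ by $N$. At $\theta=1$, this gives $N$ independent copies of the Gaussian model. At $\theta=0$, the expectations converge to their free values as $N\to\infty$, by (F1).

Let $G^r_{bb}$ be the $b$th diagonal block of the $(r,r)$ component of $G(\omega')$. Gaussian integration by parts gives
$$\frac d{d\theta}\mathbb E\Phi=-\frac1{nN}\sum_{r,r'}\Big(\delta_{rr'}-\frac1N\Big)\sum_h\mathbb E\big[\operatorname{tr}(\Gamma_hG^r_{11})\operatorname{tr}(J_hG^{r'}_{22})\big].$$
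By exchangeability, the means of the two traces do not depend on $r,r'$, so both traces may be centered. For $\|O\|\le1$, the Poincaré inequality, (5.8) and exchangeability give
$$\operatorname{Var}\operatorname{tr}(OG^r_{bb})\le\frac C{nv^2}\,\mathbb E\|G(\omega')(I\otimes e_re_r^*)\|_2^2\le\frac{C\,\mathbb E\mathfrak h}{v^2}.$$
Since $\sum\|\Gamma_h\|\le C$, the derivative is $O(\mathbb E\mathfrak h/(nv^2))$. So (6.2) holds again.

*Step 4: closing the estimate.* By the spectral theorem,
$$y(\theta)=(nv^2)^{-1}\operatorname{Re}\mathbb E\big[\Phi(\omega+iv/2)-\Phi(\omega)\big]$$
is comparable to $\mathbb E\mathfrak h$, with absolute constants. By (6.2) and (5.6), $|y'|\le C(1+y^2)/\kappa$. At the free end of the path, $y\le C$ for large $N$, again by (5.6). Since $\kappa\to\infty$, it follows that $\mathbb E\mathfrak h\le C$ along the whole path. In particular, $\|M\|_2^2\le Cn$.

Integrating (6.2), letting $N\to\infty$ and using (6.1) gives $\Phi_{L_0}(\omega')-\Phi_{L_0^f}(\omega')\preceq1$ on $\mathcal P$. Cauchy's integral formula for the derivative gives the bound on $g_b-m_b$. ∎

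### 6.2. Adding the white noise

**Proposition 6.2.** *Let $L=S+W(X^{\rm ref})$, and let $M$ be as in Proposition 6.1. For every nonrandom $w$, w.o.p.,*
$$|w^*G(\zeta)w|\le C|w^*Mw| .$$
*If $k^f_1(\zeta)=k^f_2(\zeta)=\kappa$, then also, w.o.p.,*
$$k(\zeta)+|\operatorname{neg}L-\operatorname{neg}L^f|\le C\kappa .$$

*Proof.* Let $\Xi(t)$ be a $p\times n$ matrix of standard real or complex Brownian motions, and put $L_t=L_0+W(\Xi(t))$. Then $L_T$ has the law of $L$. Let $\zeta(t)$ solve
$$\dot\zeta(t)=-\check g(t),\qquad\zeta(0)=\omega,$$
where quantities at time $t$ are evaluated at $(L_t,\zeta(t))$. The symbols $\zeta$ and $\eta$ without a time argument keep their earlier meaning. Itô's formula gives
$$dG=-G\,dW\,G+GRG\,dt,\qquad d\Phi=\operatorname{tr}(G\,dW)+ng_1g_2\,dt-\tfrac12\operatorname{tr}(GR)\,dt .$$
Here $R=0$ in the complex case, and $R=n^{-1}(E_1G^{\mathsf T}E_2+E_2G^{\mathsf T}E_1)$ in the real case.

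Put $d\sigma=dt/(n\eta_1(t)\eta_2(t))$. Consider $\chi=\operatorname{tr}OG$ with $O\ge0$, and set $\tilde O=\eta(t)^{-1/2}O\eta(t)^{-1/2}$. Its quadratic variation is at most $2\|\tilde G\tilde O\tilde G\|_2^2\,d\sigma$, and its drift is at most $\|\tilde G\tilde O\tilde G\|_1\,d\sigma$ in modulus. By (5.2),
$$d\langle\chi\rangle\le2\min(\operatorname{Im}\chi,\|\tilde O\|)\operatorname{Im}\chi\,d\sigma,\qquad |\text{drift}|\le\operatorname{Im}\chi\,d\sigma. \tag{6.3}$$
Similarly, the quadratic variation of $\Phi$ and its last drift term are bounded by $2\|\tilde G\|_2^2\,d\sigma$.

Define
$$\gamma(t)=g(t)-m,\qquad\kappa(t)=\kappa+(T-t)n\rho_1\rho_2\le Cn .$$
Assume $w\ne0$. Stop the process as soon as $|\gamma_b|\ge\kappa^{1/2}\rho_b/\kappa(t)$ for some $b$, or $w^*Gw$ has moved by half of its initial imaginary part. Before stopping,
$$\big|\zeta_b(t)-\zeta_b-(T-t)m_{\bar b}\big|\le\int_0^t|\gamma_{\bar b}|\le\frac{C\kappa^{1/2}\log n}{n\rho_b}\le\frac{\eta_b}4. \tag{6.4}$$
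It follows that $n\rho_b\eta_b(t)\ge3\kappa(t)/4$ and $d\sigma\le2\,d(1/\kappa(t))$.

Apply (6.3) with $O=E_b$. Up to time $t$, the stopped process $g_b/\rho_b$ has quadratic variation at most $C/\kappa(t)^2$ and total drift at most $C/\kappa(t)$. By Proposition 6.1, $\gamma_b(0)\preceq1/(nv)\le\rho_b/\kappa(0)$. The exponential martingale inequality, applied on the $O(\log n)$ intervals over which $\kappa(t)$ halves, shows that w.o.p. the first stopping condition is never met.

With $O=ww^*$, the relative quadratic variation and drift are $O(1/\kappa)$. So w.o.p. the second condition is never met either. By Proposition 6.1, $|w^*G(T)w|\le C|w^*Mw|$ w.o.p.

By (6.4), $|\zeta_b-\zeta_b(T)|\le\eta_b(T)/3$. A Neumann series and (5.2) give, for $O\ge0$,
$$\big|\operatorname{tr}O\big((L_T-\zeta)^{-1}-G(T)\big)\big|\le\tfrac12\operatorname{Im}\operatorname{tr}OG(T). \tag{6.5}$$
This proves the first claim.

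Now suppose $n\eta_b\rho_b=\kappa$ for both $b$. Then $\|\tilde G(t)\|_2^2\le C\kappa(t)$. Hence $k(\zeta(T))\le C\kappa$, and $k(\zeta)\le C\kappa$ by (6.5). The quadratic variation and last drift term of $\Phi$ total $O(\log n)$, so these parts of $\Phi$ are $O(\kappa)$ w.o.p.

Use (5.5) and $\zeta(T)=\zeta-\int_0^T\check\gamma$. The terms $n\int(m_1\gamma_2+m_2\gamma_1)$ cancel, leaving
$$\Lambda_{L_T}(\zeta(T))-\Lambda^f(\zeta)=\Phi_{L_0}(\omega)-\Phi_{L_0^f}(\omega)+n\int_0^T\gamma_1\gamma_2\,dt+n\,\zeta(T)\cdot\gamma(T)+O(\kappa).$$
The initial difference is $\preceq1$, the integral term is at most $1$ in modulus, and the next term is $O(\kappa^{1/2})$. Lemma 5.1, applied to $L_T$ at $\zeta(T)$ and to $L^f$ at $\zeta$, finishes the proof. ∎

## 7. Weights and truncation

In Sections 7 and 8, only finitely many $A_\ell$ are nonzero, and $\eta$ satisfies $k_1^f(i\eta)=k_2^f(i\eta)=\kappa$. Since $\rho_1\rho_2\le C$, for large $n$,
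$$\eta_1\eta_2\ge n^{-2}. \tag{7.1}$$
Put $\delta=\varepsilon/200$, $l_*=\lceil1/\delta\rceil$ and $\eta^{(l)}=n^{l\delta}\eta$ for $0\le l\le l_*$. By monotonicity of $k_b^f$, Section 6 applies at each $i\eta^{(l)}$.

Let $v^{(l)}$ and $M_l$ be the corresponding pair and matrix, expressed in the original coordinates. Put $\tilde M_l=(v^{(l)})^{1/2}M_l(v^{(l)})^{1/2}$. Define $P_{l_*}=(\eta^{(l_*)})^{-1}$ and, for $l<l_*$,
$$P_l=(v^{(l)})^{-1/2}\big(|\tilde M_l|+|\tilde M_l^*|\big)(v^{(l)})^{-1/2}+n^{-2\delta}P_{l+1}.$$
Under rescaling, $P_l$ transforms like a resolvent, and $\beta_\alpha(P_l)$ is unchanged. By construction,
$$|w^*M_lw|\le\|w\|^2_{P_l}\quad(l<l_*),\qquad P_l\ge n^{-6}(\eta^{(l)})^{-1}. \tag{7.2}$$

**Lemma 7.1.** *In the balanced coordinates of level $l$, one has $\|P_l\|\le C/v$ and $\|P_l\|_2^2\le Cn$.*

*Proof.* The claim says that $(v^{(l)})^{1/2}P_l(v^{(l)})^{1/2}$ has operator norm at most $C$ and squared $\|\cdot\|_2$ norm at most $Cnv_1^{(l)}v_2^{(l)}$.

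At level $l_*$, (7.1) gives $\eta_1^{(l_*)}\eta_2^{(l_*)}\ge1$. Since $\rho_{\bar b}\le K_0/\eta_{\bar b}$ at every level, $v_b^{(l_*)}\le C\eta_b^{(l_*)}$, and the claim follows there.

By the spectral theorem, $\rho_b$ changes by a factor of at most $n^{\delta}$ in either direction between consecutive levels. The same is then true of $v_b$. The factor $n^{-2\delta}$ in the recursion compensates for this change. The first summand of $P_l$ is controlled by $\|\tilde M_l\|\le1$ and Proposition 6.1. Downward induction over the boundedly many levels completes the proof. ∎

Discard the indices with $V_\alpha=0$, and define
$$\beta_\alpha=\max_l\beta_\alpha(P_l),\qquad r_\alpha=n^{-7\delta}/\beta_\alpha,\qquad \hat\xi_\alpha=\xi_\alpha\mathbf 1\{|\xi_\alpha|\le r_\alpha\}.$$
Define $\hat\xi^{\rm ref}_\alpha$ in the same way. Lemma 7.1, (5.6) and (5.8) give
$$\sum_\alpha\beta_\alpha^4\le C,\qquad\sum_\alpha r_\alpha^{-4}\le Cn^{28\delta},\qquad r_\alpha\ge C^{-1}\kappa^{1/2}n^{-7\delta}. \tag{7.3}$$
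By Markov's inequality, an array with all moments bounded is w.o.p. unchanged by this truncation. This applies in particular to the reference array.

The matching of three moments and the fourth moment bound imply
$$\big|\mathbb E\hat\xi_\alpha^{\,j}-\mathbb E(\hat\xi_\alpha^{\rm ref})^j\big|\le Cr_\alpha^{j-4},\qquad j\ge1. \tag{7.4}$$

## 8. Extension to general innovations

For $\theta\in[0,1]$, let $L^\theta=S+\sum_\alpha\xi^\theta_\alpha V_\alpha$. Here the $\xi_\alpha^\theta$ are independent, and each has the law of $\hat\xi_\alpha$ with probability $\theta$ and that of $\hat\xi_\alpha^{\rm ref}$ otherwise. For a function $\Psi$ of these variables,
$$\frac d{d\theta}\mathbb E\Psi=\sum_\alpha\mathbb E\,\mathcal D_\alpha\Psi .$$
The term $\mathcal D_\alpha\Psi$ is the difference between the averages of $\Psi$ over the two laws of the $\alpha$th variable, with the other variables fixed.

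**Lemma 8.1.** *Suppose that, at a given configuration, $\Psi$ extends holomorphically to increments $|t|\le4r_\alpha$ of the $\alpha$th variable, and differs there from its current value by at most $c$. Then $|\mathcal D_\alpha\Psi|\le Cc\,r_\alpha^{-4}$.*

*Proof.* For $j\ge1$, the $j$th Taylor coefficient is at most $c(4r_\alpha)^{-j}$. Since $|\xi^\theta_\alpha|\le r_\alpha$, (7.4) and the binomial formula show that the $j$th moments of the two laws about $\xi_\alpha^\theta$ differ by at most $C2^jr_\alpha^{j-4}$. Sum over $j$. ∎

### 8.1. A weighted bound on the resolvent

**Proposition 8.1.** *Uniformly in $\theta$, $l$ and nonrandom vectors $w,w'$,*
$$w^*(L^\theta-i\eta^{(l)})^{-1}w'\preceq\|w\|_{P_l}\|w'\|_{P_l}.$$

*Proof.* By polarization, it suffices to treat $w=w'$. At level $l_*$, the claim follows from (5.2). Assume it at level $l+1$. Work in the balanced coordinates of level $l$, and write $G$, $P$ and $\eta$ for the quantities at that level.

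The Stieltjes transform $\phi$ of a positive measure satisfies $|\phi(i)-\phi(is)|\le(s-1)\operatorname{Im}\phi(is)$ for $s\ge1$. Apply this to $\phi(z)=w^*(L^\theta-z\eta)^{-1}w$ with $s=n^\delta$. Since $P_{l+1}\le n^{2\delta}P$, polarization gives the preliminary bound
$$w^*Gw'\preceq n^{3\delta}\|w\|_P\|w'\|_P. \tag{8.1}$$

Factor $V_\alpha=U_\alpha\Theta_\alpha U_\alpha^*$ as follows. For each $\ell$ contributing a nonzero term, $U_\alpha$ has two columns. They are positive multiples of $u_{\ell j}$ and $f_{s+\ell}$, each of squared $P$-norm $n^{-1/2}\|u_{\ell j}\|_P\|f_{s+\ell}\|_P$. The matrix $\Theta_\alpha$ is a direct sum of blocks $\left(\begin{smallmatrix}0&\varsigma\\\bar\varsigma&0\end{smallmatrix}\right)$. Then $\operatorname{tr}U_\alpha^*PU_\alpha\le\beta_\alpha$.

Fix $w$ with $\|w\|_P=1$, and put
$$\chi=w^*Gw,\qquad Q_\alpha=U_\alpha^*GU_\alpha,\qquad c_\alpha=\|U_\alpha^*Gw\|^2+\|U_\alpha^*G^*w\|^2 .$$
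By (8.1) and Minkowski's inequality,
$$r_\alpha\big(\|Q_\alpha\|_2+|\operatorname{tr}Q_\alpha\Theta_\alpha|+\operatorname{tr}\operatorname{Im}Q_\alpha+c_\alpha\big)\preceq n^{-\delta}.$$
The event $\Omega_\alpha$ that the left side is at most $1/8$ therefore holds w.o.p.

Take $\Psi=\chi^q\bar\chi^q$ with $q\in\mathbb N$. On $\Omega_\alpha$, (5.3) extends $\chi$ holomorphically to increments $|t|\le4r_\alpha$, where it changes by at most $4r_\alpha c_\alpha\le1$. Extend $\bar\chi$ by reflection. Lemma 8.1 gives
$$|\mathcal D_\alpha\Psi|\le C_qr_\alpha^{-3}c_\alpha(1+|\chi|)^{2q}\quad\text{on }\Omega_\alpha. \tag{8.2}$$

For real values of the variables, (5.2) and (7.2) give $|\partial_\alpha^j\Psi|\le n^{C_q}\beta_\alpha^j$ for $j\le4$. Taylor expansion at zero and (7.4) then give $|\mathcal D_\alpha\Psi|\le n^{C_q}r_\alpha^{-4}$ at every configuration. By (7.3), all exceptional events together contribute $o(1)$ to $\frac d{d\theta}\mathbb E\Psi$.

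It remains to sum (8.2). For $u\ne0$, let
$$\vartheta(u)=\frac{|u^*Gw|^2+|u^*G^*w|^2}{\|u\|_P^2}\preceq n^{6\delta},$$
and put $\vartheta(0)=0$. Then
$$c_\alpha=n^{-1/2}\sum_\ell\|u_{\ell j}\|_P\|f_{s+\ell}\|_P\big(\vartheta(u_{\ell j})+\vartheta(f_{s+\ell})\big).$$
By (5.2), Lemma 7.1 and the bound $n\eta_1v\ge T\kappa$,
$$\sum_j\|u_{\ell j}\|_P^4\,\vartheta(u_{\ell j})^4\le\max_j\vartheta(u_{\ell j})^3\,\|A_\ell\|^4\|P\|\,\frac{2\operatorname{Im}\chi}{\eta_1}\preceq\|A_\ell\|^4\,\frac{n^{1+22\delta}}\kappa .$$
The same estimate, without the factor $\|A_\ell\|^4$, holds for the vectors $f_t$. Minkowski's inequality in $\ell$ and (5.7) now give $(\sum_\alpha c_\alpha^4)^{1/4}\preceq n^{6\delta}\kappa^{-1/4}$. By Hölder's inequality and (7.3),
$$\sum_\alpha r_\alpha^{-3}c_\alpha\preceq n^{27\delta}\kappa^{-1/4}=n^{-23\delta}.$$
This sum is at most one w.o.p., so $|\frac d{d\theta}\mathbb E\Psi|\le C_q(1+\mathbb E\Psi)$.

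At $\theta=0$, Proposition 6.2 and (7.2) give $|\chi|\le C$ w.o.p., while $|\chi|\le n^6$ always. Gronwall's inequality yields $\mathbb E\Psi\le C_q$ for all $\theta$. ∎

### 8.2. Comparison of the eigenvalue counts

**Proposition 8.2.** *Let $\hat L=S+\sum_\alpha\hat\xi_\alpha V_\alpha$. Then, w.o.p.,*
$$k_{\hat L}(i\eta)+|\operatorname{neg}\hat L-\operatorname{neg}L^f|\le C\kappa .$$

*Proof.* Work at level $0$. Let $\phi$ be either $k$ or $\operatorname{neg}L^f+\pi^{-1}\operatorname{Im}\Lambda$, with $k$ and $\Lambda$ evaluated at $(L^\theta,i\eta)$. Always $|\phi|\le Cn$.

On $\Omega_\alpha$, (5.3) and (5.4) extend $\phi$ holomorphically to increments $|t|\le4r_\alpha$, where it changes by at most $C$. Apply Lemma 8.1 to $\phi^{2q}$, and treat the exceptional events as before. This gives
$$\Big|\frac d{d\theta}\mathbb E\phi^{2q}\Big|\le C_qn^{28\delta}\,\mathbb E(1+|\phi|)^{2q-1}.$$
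By Hölder's inequality, $(1+\mathbb E\phi^{2q})^{1/(2q)}$ changes by at most $C_qn^{28\delta}=o(\kappa)$ over $\theta\in[0,1]$.

At $\theta=0$, Proposition 6.2 and Lemma 5.1 give $|\phi|\le C\kappa$ w.o.p. Hence $\phi\preceq\kappa$ at $\theta=1$, and Lemma 5.1 gives
$$k_{\hat L}(i\eta)+|\operatorname{neg}\hat L-\operatorname{neg}L^f|\preceq\kappa. \tag{8.3}$$

For the bound w.o.p., let $C\kappa$ be the bound at $\theta=0$, and take instead $\Psi=(|\phi|-C\kappa)_+^{2q}$ with $q\ge3$. On $\Omega_\alpha$, Cauchy's estimates give $|\partial_\alpha^j\phi|\le Cr_\alpha^{-j}$ for $1\le j\le4$, at all values of the $\alpha$th variable in $[-r_\alpha,r_\alpha]$. Taylor expansion at zero and (7.4) then give
$$|\mathcal D_\alpha\Psi|\le C_qr_\alpha^{-4}\big(1+(|\phi|-C\kappa)_+\big)^{2q-1}.$$
The preceding argument now yields $(|\phi|-C\kappa)_+\preceq n^{28\delta}$ at $\theta=1$. Markov's inequality and Lemma 5.1 complete the proof. ∎

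## 9. Completion of the proof of Theorem 4.1

It suffices to show, for each $x$, that $p|\hat F(x)-F(x)|\le C\kappa$ in mean, and w.o.p. under Assumption 2.3. Uniform bounds of this kind pass to almost sure limits by Fatou's lemma. They then also hold for left limits in $x$. Monotonicity and a union bound over the quantiles $F^{-1}(j/p)$ give the supremum, and constants are absorbed by decreasing $\varepsilon$.

The same observation allows several reductions. By taking one-sided limits, any countable set of $x$ may be excluded. By approximation in norm, one may assume that $B$ and $D$ are invertible and that only finitely many $A_\ell$ are nonzero, at the cost of doubling $K_0$. One may also assume that $x\ne0$ is not an atom of $F$. Finally, the claim is trivial if $p<3\kappa$.

Set
$$S=\operatorname{diag}\big(-x(B^*B)^{-1},-D^{-1}\big),\qquad L=S+W(X).$$
Taking Schur complements shows that $L^f$ has trivial kernel and that
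$$p\big(\hat F(x)-F(x)\big)=\operatorname{neg}L-\operatorname{neg}L^f. \tag{9.1}$$
Choose $\eta$ by applying Lemma 5.2 to $L^f$. In view of Proposition 8.2, only the truncation has to be removed. Under Assumption 2.3(b), $L=\hat L$ w.o.p., and the high-probability claim follows.

In general, let $\mathcal I=\{\alpha:|\xi_\alpha|>r_\alpha\}$ and write
$$L-\hat L=\sum_{\alpha\in\mathcal I}\xi_\alpha V_\alpha=\Delta'+\Delta'',$$
where $\Delta'$ contains the lags $\ell\le\ell_0$ and $\Delta''$ the others. Then
$$\mathbb E\|\Delta''\|\le C\sqrt n\sum_{\ell>\ell_0}\|A_\ell\| .$$
The matrix $\Delta''$ has zero diagonal blocks. So if $\|\Delta''\|\le1/n$, the second part of Lemma 5.1 applies to it, by (7.1).

*Geometric decay.* Under Assumption 2.3(a), take $\ell_0=\lceil\log^2n\rceil$. Then $\|\Delta''\|\le1/n$ w.o.p. The size of $\mathcal I$ is a sum of independent indicators, with mean at most $Cn^{28\delta}$ by (7.3). Hence $|\mathcal I|\le n^{29\delta}$ w.o.p., and then
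$$\operatorname{rank}\Delta'\le2(\ell_0+1)|\mathcal I|\le\kappa .$$
Adding first $\Delta''$ and then $\Delta'$ to $\hat L$ changes $\operatorname{neg}$ by $O(\kappa)$ w.o.p.

*The bound in mean.* Take $\ell_0=n^3$. By Assumption 2.1, $\mathbb P(\|\Delta''\|>1/n)\le Cn^{-3/2}$. This event is negligible, since (9.1) is at most $p$ in modulus.

By Proposition 8.1, w.o.p. the resolvent of $\hat L$ at $i\eta$ satisfies $|w^*Gw'|\le n^\delta\|w\|_{P_0}\|w'\|_{P_0}$ for all $w,w'$ among the $f_t$ and the $u_{\ell j}$ with $\ell\le\ell_0$. Write $\Delta'=U\Theta U^*$ by concatenating the corresponding columns of $|\xi_\alpha|^{1/2}U_\alpha$, $\alpha\in\mathcal I$, and placing the signs of the $\xi_\alpha$ in $\Theta$. Then Lemma 5.3 applies with
$$R=n^\delta\sum_{\alpha\in\mathcal I}|\xi_\alpha|\beta_\alpha .$$
Independence, the fourth moment bound and (7.3) give
$$\mathbb ER^2\le Cn^{2\delta}\Big[\Big(\sum_\alpha\beta_\alpha r_\alpha^{-3}\Big)^2+\sum_\alpha\beta_\alpha^2r_\alpha^{-2}\Big]\le Cn^{44\delta}\le\kappa .$$
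Add $\Delta_1$, $\Delta''$ and $\Delta_2$ to $\hat L$, in this order. By Lemmas 5.1 and 5.3, $\operatorname{neg}$ changes by at most $C(k_{\hat L}(i\eta)+R+R^2)$. By (8.3), this has mean $O(\kappa)$. Theorems 4.1 and 2.1 are proved. ∎

## 10. Passage to the frequency domain

The lag operator is now replaced by a unitary one, as in [16]. A Haar unitary in the corner produces the integral in (2.2) exactly, with no Riemann sum.

Let $\mathsf u$ be a Haar unitary free from all the circular elements. Let $\mathcal L$ be $J_1$ with its $(n,1)$ entry replaced by $\mathsf u$. Then $\mathcal L$ is unitary, with uniform spectral distribution on the circle. With $\mathsf z=[\mathsf z_1:\cdots:\mathsf z_n]$, put
$$\mathsf x^\circ=\sum_\ell A_\ell\,\mathsf z\,\mathcal L^\ell,\qquad D_\tau^\circ=\tfrac12(\mathcal L^\tau+\mathcal L^{-\tau}).$$
Define $F^\circ_{n,\tau}$ as the spectral distribution of $n^{-1}\mathsf x^\circ D^\circ_\tau\mathsf x^{\circ*}$.

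Over the algebra generated by $\mathsf u$, (5.1) holds for $\mathsf x^\circ$ with $\mathcal L^h$ in place of $J_h$. The derivation of (2.1), followed by the identification of $\mathcal L$ with $e^{i\nu}$, gives (2.2). It also follows that one may take $\mathsf x^\circ=\mathsf y^\circ+\sqrt T\,\mathsf z^0$, where $\mathsf y^\circ$ is defined like $\mathsf x^\circ$ from the coefficients $A^Y_\ell$ and the circular elements of $\mathsf y$.

*Proof of Theorem 2.2.* Since $\operatorname{rank}(D^\circ_\tau-D_\tau)\le2\tau$, it suffices to show that $n^{-1}\mathsf xD\mathsf x^*$ and $n^{-1}\mathsf x^\circ D\mathsf x^{\circ*}$ have distribution functions within $C/p$ of each other when $D=D^\circ_\tau$. By approximation, $D$ may be replaced by an invertible self-adjoint Borel function of $\mathcal L$. One may also assume that $x\ne0$ is not an atom of either law.

Let $\kappa$ now be a large constant. The claim is trivial if $\min(p,n)<3\kappa$. Otherwise put $S=\operatorname{diag}(-xI,-D^{-1})$, and apply Lemma 5.2 to $L^\circ=S+W(\mathsf x^\circ)$. Define $\zeta$, $m$ and $\omega$ from $L^\circ$ as in Section 5.4, and pass to balanced coordinates. Then (5.6) holds for the resolvent $G$ of $L_0^\circ=S+W(\mathsf y^\circ)$ at $\omega$.

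By (F2), the substitution $\mathsf z\mapsto\mathsf z\mathcal L$ preserves the joint distribution with $\mathsf u$. It conjugates $G$ by $\operatorname{diag}(I,\mathcal L)$. Consequently, $\|Gf_t\|_2$ and $\|GA\mathsf z_t\|_2$ do not depend on $t\in\{1,\dots,n\}$. Here $A$ is any scalar matrix with $p$ rows, and $A\mathsf z_t$ is placed in the first block. Summing the squares over $t$ and using $\|\mathsf z\|\le C\sqrt n$ gives
$$\|Gf_t\|_2\le C,\qquad\|GA\mathsf z_t\|_2\le C\sqrt n\,\|A\|. \tag{10.1}$$
For $t\notin\{1,\dots,n\}$, the column $\mathsf z_t$ is free from $G$. Then $\|GA\mathsf z_t\|_2=\|GA\|_2$, and the second bound holds again.

At lag $\ell$, the contributions to $\mathsf y$ and $\mathsf y^\circ$ differ in at most $|\ell|$ columns $t$. Each difference has the form $A^Y_\ell(\mathsf z_{t-\ell}-\mathsf z_{t'}\mathsf u^j)$ with $1\le t'\le n$ and $j\in\mathbb Z$. Hence $W(\mathsf y-\mathsf y^\circ)=U\Theta U^*$, where each such pair $(\ell,t)$ contributes the two columns
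$$(n\|A^Y_\ell\|)^{-1/2}A_\ell^Y(\mathsf z_{t-\ell}-\mathsf z_{t'}\mathsf u^j),\qquad\|A_\ell^Y\|^{1/2}f_t,$$
and $\Theta$ interchanges them. By (10.1),
$$\|U\|^2+\|U\|_2^2+\|GU\|_2^2\le C\sum_\ell|\ell|\,\|A_\ell^Y\|\le C .$$
Lemma 5.3, whose proof is unchanged for countably many columns, applies with $R\le C$. This constant does not depend on $\kappa$.

Let $\gamma=g_{L_0^\circ+\Delta_1}(\omega)-m$ and $\zeta'=\zeta-T\check\gamma$. Lemma 5.3 gives $|\gamma_b|\le C/(nv)$. By (5.6),
$$|\zeta'_b-\zeta_b|\le C\eta_b/\kappa\le\eta_b/4$$
once $\kappa$ is large enough. The entries of $\Delta_1$ are free from $\mathsf z^0$, so (5.5) applies to $L^\circ+\Delta_1$. It gives $k_{L^\circ+\Delta_1}(\zeta')\le C\kappa$ and
$$\Lambda_{L^\circ+\Delta_1}(\zeta')-\Lambda_{L^\circ}(\zeta)=\Phi_{L^\circ_0+\Delta_1}(\omega)-\Phi_{L_0^\circ}(\omega)+Tn\gamma_1\gamma_2+n\,\zeta'\cdot\gamma=O(1).$$
By Lemma 5.1, adding $\Delta_1$ changes $\operatorname{neg}L^\circ$ by $O(\kappa)$. Adding $\Delta_2$, which has bounded rank, produces $S+W(\mathsf x)$. Since $\kappa$ is a constant, the Schur complement identity (9.1) completes the proof. ∎

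*Proof of Theorem 2.3.* For fixed $q$, let
$$X_t'=\sum_{\ell\le q}A_\ell Z_{t-\ell}+q^{-1/2}\Xi_t,$$
with independent standard Gaussian vectors $\Xi_t$. This process satisfies Assumptions 2.1–2.3 with a constant depending on $q$. Theorem 2.1(b) and the Borel–Cantelli lemma give the first assertion for $X'$.

Chebyshev's inequality gives
$$\mathbb P\Big(\sum_{t=1}^n\|Z_{t-\ell}\|^2>2K_0n^2(1+\ell)\Big)\le Cn^{-2}(1+\ell)^{-2},$$
which is summable in $n$ and $\ell$. The Gaussian array satisfies the same bound. So, almost surely for large $n$,
$$\|X\|_2+\|X'\|_2\le Cn,\qquad\|X-X'\|_2\le Cnq^{-1/2},$$
with $C$ independent of $q$. The same estimates hold for the free versions. Since $\|D_\tau\|\le1$, replacing $X$ by $X'$ changes $\hat F_\tau$ and $F_{n,\tau}$ by at most $Cq^{-1/2}$ in $L^1(\mathbb R)$, uniformly in $\tau$. The square of the Lévy distance is at most the $L^1$ distance, so letting $q\to\infty$ proves the first assertion.

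Finally, $\|\mathsf x\|$, $\|\mathsf x^\circ\|$ and $\|\mathsf x-\mathsf x^\circ\|_1$ are $O(\sqrt n)$ by Assumption 2.1, and $\|D_\tau-D^\circ_\tau\|_1\le\tau$. The $L^1$ distance between $F_{n,\tau}$ and $F^\circ_{n,\tau}$ is therefore at most $C(1+\tau)/p$. This proves the second assertion. ∎
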